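# HOW FAR CAN CONVEX REGRESSION OUTPERFORM SLICING REGRESSION? A FIFTH-ROOT LAW FOR NORMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

Suppose that $y=g(\alpha+\mathbf x'\beta,\varepsilon)$, where $\mathbf x$ is a $d$-dimensional normal vector, and let $\lambda$ be the population eigenvalue of the slicing regression. Duan and Li showed that convex forward regressions cannot identify the direction of $\beta$ when $\lambda=0$. We ask what they can do when $\lambda$ is small. The link is arbitrary but fixed, and $n/d$ tends to a finite limit greater than one. We allow every convex criterion which has a unique minimizer and whose derivative oscillates a bounded number of times in $y$. The criterion may be chosen after seeing the data.

We determine the exact ratio $n/d$ which these methods need to come within a given angle of $\beta$. For a fixed angle, the slicing regression needs a ratio of order $1/\lambda$, while convex regression needs at least order $\lambda^{-1/5}$. To make the angle vanish, it needs at least order $\lambda^{-1/3}$. Both exponents are attained by suitable links, and we find the sharp constant in the first bound as $\lambda\to0$. For $0<\lambda<1$, the slicing regression with fine slices matches the best convex regression only under the normal transformation model.

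*Key words and phrases.* Convex criterion, general regression model, Gordon's inequality, inverse regression, isotonic regression.

**1. Introduction.** Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be a random sample from the general regression model

$$y=g(\alpha+\mathbf x'\beta,\varepsilon),\qquad \varepsilon\text{ independent of }\mathbf x,\tag{1.1}$$

where $y$ is a scalar and $\mathbf x\in R^d$ has mean $\mu$ and covariance matrix $\Sigma$. We normalize by $\beta'\Sigma\beta=1$ and write

$$t=(\mathbf x-\mu)'\beta,\qquad \kappa(y)=E(t|y),\qquad \lambda=\operatorname{Var}\kappa(y).$$

By the *link* we mean the joint distribution of $(t,y)$.

Two classical methods estimate the direction of $\beta$ without knowledge of the link. The slicing regression [Duan and Li (1991), Li (1991)] uses the inverse regression $E(\mathbf x|y)$, and $\lambda$ is its population eigenvalue. A *convex forward regression* [Li and Duan (1989)] takes a criterion $L(\theta,y)$ which is convex in $\theta$ and solves

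$$\min_{a,\mathbf b}\ \sum_{i=1}^nL(a+\mathbf x_i'\mathbf b,y_i).\tag{1.2}$$

Duan and Li (1991, Theorem A.3) proved that if $\lambda=0$, the design is elliptically symmetric and the population version of (1.2) has a unique solution, then its slope is null.

Their theorem does not compare sample sizes. If the inverse regression is nearly flat, must every convex regression be nearly useless? If so, by how much can it outperform the slicing regression? We answer these questions under two conditions.

(C.1) The regressor is normal with nonsingular $\Sigma$, the link does not depend on $n$, and $n/d\to\delta\in(1,\infty)$.

(C.2) The criterion is real valued and convex in $\theta$, and the minimizer is unique. For all $\theta$ and $c$, the set $\{y:L'(\theta,y)>c\}$ is a union of at most $H$ intervals, where $L'$ is the right derivative in $\theta$ and $H$ does not depend on $n$.

The criterion may depend on $n$, on the data and even on $\beta$. We assume no smoothness, growth or moment conditions. The interval condition holds with $H=1$ whenever $L'$ is monotone in $y$, as it is for least squares, Huber and quantile regression and the canonical generalized linear models. It also holds for every criterion which depends on $y$ through $H$ slices. Some such condition is needed when $L$ may depend on $\beta$, to exclude $L(\theta,y_i)=(\theta-t_i)^2$.

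We measure accuracy by $\cot(\hat\beta,\beta)\in[0,\infty]$, the cotangent of the acute angle between the two directions in the inner product $\mathbf b'\Sigma\mathbf v$. It is zero if $\hat\beta=\mathbf 0$. With fine slices, the slicing regression reaches $\cot=r$ at $n/d=1+r^2(1-\lambda)/\lambda$.

In Section 2 we define a number $D(r)$ by a monotone projection. In Section 3 we show that $1/D(r)$ is the corresponding threshold for the best convex regression. In Section 4 we prove that, for every link,

$$D(r)\le\left(\frac{C_*\lambda}{r^2}\right)^{1/5}+5\lambda^{1/3},\qquad C_*=\frac{320}{81\pi^2},\tag{1.3}$$

and that neither exponent nor $C_*$ can be improved. For example, take $\lambda=10^{-5}$ and an angle of $45^\circ$. The slicing regression needs $10^5d$ observations. There is a link for which a convex regression needs fewer than $13d$, and no link for which $5d$ suffice. Section 5 describes when the slicing regression is efficient. The longer proofs are in the Appendix.

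The limit of a fixed, regular convex criterion for proportional $n$ and $d$ is well understood; see Donoho and Montanari (2016) and Thrampoulidis, Abbasi and Hassibi (2018). Bean, Bickel, El Karoui and Yu (2013) found the best criterion for the linear model with log-concave errors. Taheri, Pedarsani and Thrampoulidis (2020) gave a Fisher information bound for binary outcomes, which is attained when a certain function is convex. Bounds of that kind discard the monotonicity of $L'$, which is the source of (1.3).

Feng, Kao, Xu and Samworth (2024) retained monotonicity for the linear model with fixed $d$, by projecting the score onto monotone functions. Section 2 adapts their idea. Celentano and Montanari (2022) gave a variational lower bound for least squares with convex penalties. Compton and Schramm (2026) proved a barrier to exact recovery by convex M-estimation in a planted linear model. To our knowledge, neither the exact threshold for an arbitrary link nor a bound in terms of $\lambda$ alone has been given before.

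**2. A monotone projection.** Let $z\sim N(0,1)$ be independent of $(t,y)$. Fix $0<r<\infty$ and put $u=rt+z$. Let $\mathcal K_r$ be the closed convex cone of square integrable variables $\psi=\psi(u,y)$ which are nondecreasing in $u$. Define

$$D(r)=\max\{2E\psi z-E\psi^2:\ \psi\in\mathcal K_r,\ E\psi t\le0\}.\tag{2.1}$$

The maximizer $\psi_r$ is the projection of $z$ onto the feasible cone, so $0\le D(r)\le1$. By rescaling, $D(r)\ge(E\psi z)^2/E\psi^2$ for every nonzero feasible $\psi$.

LEMMA 2.1. *The maximizer satisfies*

$$E\psi_r=E\psi_rt=0,\qquad E\psi_rz=E\psi_r^2=D(r).\tag{2.2}$$

*If $\lambda>0$, then $\psi_r$ is the projection of $z-\nu t$ onto $\mathcal K_r$ for some $\nu\ge0$. If, in addition, $y$ takes finitely many values, then the slopes of $\psi_r(\cdot,y)$ lie in $[0,1]$.*

PROOF. The projection satisfies $E(z-\psi_r)\psi_r=0$ and

$$E(z-\psi_r)f\le0\quad\text{for all feasible }f.\tag{2.3}$$

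Taking $f=\pm1$ gives $E\psi_r=0$. If $E\psi_rt<0$, then $\psi_r+\epsilon u$ is feasible for small $\epsilon>0$. This gives $0\ge E(z-\psi_r)u=1-D(r)-rE\psi_rt>0$, a contradiction. Hence (2.2) holds.

Let $\nu=E[(z-\psi_r)\kappa]/\lambda$. Taking $f=-\kappa$ in (2.3) shows that $\nu\ge0$. For $f\in\mathcal K_r$, the variable $f-\kappa E(ft)/\lambda$ is feasible, so $E(z-\nu t-\psi_r)f\le0$, with equality for $f=\psi_r$. This is the second assertion.

For each of the finitely many values of $y$, it follows that $\psi_r(\cdot,y)$ is the isotonic regression of

$$T(u,y)=E(z-\nu t|u,y)=u-(r+\nu)E(t|u,y)$$

with respect to the positive conditional density of $u$. Since $E(t|u,y)$ is smooth and nondecreasing in $u$, the slopes of $T$ are at most one. By the convex minorant construction, $\psi_r(\cdot,y)$ is continuous and equals $T$ outside a union of open intervals on each of which it is constant. So its slopes are also at most one. □

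Two variables are *comonotone* if they are nondecreasing functions of a common variable. Among all couplings of two distributions, the comonotone one maximizes the expected product.

LEMMA 2.2. *Let $0\le\sigma\le1/r$. Suppose that $s$ is square integrable and, given $y$, comonotone with $t+\sigma z$. Then some $\psi\in\mathcal K_r$ satisfies*

$$E\psi^2=Es^2,\qquad E\psi z\ge Esz,\qquad E\psi t\le Est.$$

*In particular, $D$ is nonincreasing.*

PROOF. Let $\psi$ be the nondecreasing function of $u$ which has the same conditional distribution as $s$ given $y$. If $\sigma=1/r$, then $\psi=s$. Otherwise, put $\Delta_t=E(\psi-s)t$ and $\Delta_z=E(\psi-s)z$. The two comonotone couplings give

$$\Delta_t+\sigma\Delta_z\le0\le\Delta_t+\Delta_z/r,$$

whence $\Delta_t\le0\le\Delta_z$. For the last assertion, take $s=\psi_{r'}$ with $r'>r$. □

**3. Asymptotic theory.** The reciprocal of $D(r)$ is the number of observations per regressor which convex regression needs to reach accuracy $r$.

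THEOREM 3.1. *Assume* (1.1) *and* (C.1), *and let $0<r<\infty$.*

(a) *If $\delta D(r)<1$, every sequence of estimates satisfying* (C.2) *has $P\{\cot(\hat\beta,\beta)\ge r\}\to0$.*

(b) *If $\delta D(r)>1$, there are $\delta_0\in(1,\delta)$ and a fixed criterion, strongly convex in $\theta$ and depending on $y$ through finitely many slices, such that the estimate based on the first $\lfloor\delta_0d\rfloor$ observations has $\cot(\hat\beta,\beta)\to r$ in probability.*

The proof is in the Appendix. It uses two properties of the design matrix which do not involve the criterion. Every standardized linear combination of the irrelevant regressors is within distance $\delta^{-1/2}$ of a normal variable independent of $(t,y)$. Every vector orthogonal to those regressors has correlation at least $\delta^{-1/2}$ with such a variable. Convexity allows us to use the same normal variable in both statements, and this forces equality in the Cauchy–Schwarz inequality.

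The criterion in (b) depends on the link. It is obtained by applying the next lemma to a small modification of $\psi_r$. Equations (3.1) are the usual fixed point equations of the literature cited above; the Appendix gives a short proof.

LEMMA 3.2. *Assume* (1.1) *and* (C.1). *Let $\psi\in\mathcal K_r$ depend on $y$ through finitely many slices and have slopes in $[c_0,1-c_0]$, where $c_0>0$. Suppose that*

$$E\psi=E\psi t=0,\qquad E\psi z=E\psi^2=1/\delta.\tag{3.1}$$

*For the criterion defined by $L'(u-\psi(u,y),y)=\psi(u,y)$ and $L(0,y)=0$, we have $\hat\beta'\Sigma\beta\to r$ and $\hat\beta'\Sigma\hat\beta\to1+r^2$ in probability. Hence $\cot(\hat\beta,\beta)\to r$.*

**4. The fifth-root law.** Write $\phi_0=(2\pi)^{-1/2}$ and

$$\omega=\left(\frac{15\lambda}{4\phi_0r^2}\right)^{1/5},\qquad\text{so that}\qquad \frac43\phi_0\omega=\left(\frac{C_*\lambda}{r^2}\right)^{1/5}.$$

4.1. *A link-free bound.*

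THEOREM 4.1. *Inequality* (1.3) *holds for every $r>0$ and every link with $t\sim N(0,1)$.*

PROOF. For $\nu>0$, we have

$$D(r)\le M(\nu):=\sup_{\psi\in\mathcal K_r}E[2\psi(z-\nu t)-\psi^2].$$

By truncation, it suffices to consider bounded $\psi$. Put $e=t-\kappa(y)$. Let $q$ have the sign of $e$, with

$$|q|=\begin{cases}0,&\nu|e|\le1,\\ \min\{r|e|,\,1/(\nu|e|)\},&\nu|e|>1,\end{cases}$$

and let $\Lambda=\exp(-qz-q^2/2)$.

Write $E_z$ for integration over $z$ alone. Then $E_z(\psi\Lambda)=E_z\psi(rt-q+z,y)$. The point $rt-q$ lies between $r\kappa$ and $rt$, so monotonicity gives

$$e\,E_z(\psi\Lambda)\ge e\,E_z\psi(r\kappa+z,y).$$

The right side has mean zero because $E(e|y)=0$. Thus $E(\psi e\Lambda)\ge0$, and

$$E[2\psi(z-\nu t)-\psi^2]\le E[2\psi W-\psi^2]\le EW^2,\qquad W=z-\nu\kappa-\nu e(1-\Lambda).$$

Since $E_z(1-\Lambda)=0$, $E_z[z(1-\Lambda)]=q$ and $E_z(1-\Lambda)^2=\exp(q^2)-1$,

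$$EW^2=\nu^2\lambda+E\big[(1-\nu eq)^2+\nu^2e^2\{\exp(q^2)-1-q^2\}\big].$$

We have $0\le\nu eq\le1$ and $|q|\le1$, so the term in braces is at most $q^4$. The expression in square brackets is therefore at most $\min\{1,F(|e|)\}$, where

$$F(x)=(1-\nu rx^2)_+^2+\min\{1,(\nu x)^{-2}\},\qquad \int_0^\infty F=\frac8{15\sqrt{\nu r}}+\frac2\nu.$$

For $x\ge0$,

$$P(|e|\le x)\le P(|t|\le x+\lambda^{1/3})+P(|\kappa|>\lambda^{1/3})\le2\phi_0x+(1+2\phi_0)\lambda^{1/3}.$$

Integrating over the level sets of the nonincreasing function $\min(1,F)$ gives

$$M(\nu)\le\nu^2\lambda+\frac{16\phi_0}{15\sqrt{\nu r}}+\frac{4\phi_0}\nu+(1+2\phi_0)\lambda^{1/3}.\tag{4.1}$$

If $\lambda=0$, let $\nu\to\infty$. Otherwise take $\nu=\max\{1/(r\omega^2),\lambda^{-1/3}\}$. The first three terms are then at most $\frac4{15}\phi_0\omega+\lambda^{1/3}$, $\frac{16}{15}\phi_0\omega$ and $4\phi_0\lambda^{1/3}$. Finally, $2+6\phi_0<5$. □

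Theorems 3.1(a) and 4.1 give a quantitative form of Duan and Li's theorem for normal designs.

COROLLARY 4.2. *Assume* (1.1), (C.1) *and* (C.2). *If $5\delta\lambda^{1/3}<1$, then*

$$\cot^2(\hat\beta,\beta)\le\frac{C_*\lambda\delta^5}{(1-5\delta\lambda^{1/3})^5}+o_P(1).$$

*In particular, the angle cannot tend to zero unless $5\delta\lambda^{1/3}\ge1$.*

REMARK 4.1. For $\delta\ge2$, the corollary remains true when a ridge penalty $\gamma\mathbf b'\Sigma\mathbf b$ is added to (1.2), with $\gamma\ge0$ chosen in any manner. This is proved in the Appendix.

4.2. *Sharpness.* Each term in (1.3) corresponds to a simple link. Let $0<\lambda<1$.

EXAMPLE 4.1. Let $y=\varepsilon t$, where $\varepsilon=\pm1$ has mean $\sqrt\lambda$. Then $\kappa(y)=\sqrt\lambda\,y$, which has variance $\lambda$. Put

$$w=(1-y^2/\omega^2)_+,\qquad k=rE(wt^2)/\sqrt\lambda,\qquad \psi=wu-ky.$$

We have $\psi\in\mathcal K_r$, $E\psi t=0$, $E\psi z=Ew$ and $E\psi^2\le(1+r^2\omega^2)Ew^2+k^2$. Bounding the normal density on $[-\omega,\omega]$ gives

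$$Ew\ge\tfrac43\phi_0\omega\exp(-\omega^2/2),\qquad Ew^2\le\tfrac{16}{15}\phi_0\omega,\qquad k^2\le\frac{r^2}\lambda\big(\tfrac4{15}\phi_0\omega^3\big)^2=\tfrac4{15}\phi_0\omega.$$

Therefore

$$D(r)\ge\frac{\exp(-\omega^2)}{1+r^2\omega^2}\left(\frac{C_*\lambda}{r^2}\right)^{1/5}.\tag{4.2}$$

This $\psi$ places all the curvature of the criterion on the observations with the smallest $|t|$. The same observations underlie the null vector method for phase retrieval [Chen, Fannjiang and Liu (2017)].

EXAMPLE 4.2. Let $y=t\,1\{|t|\le a\}$, where $a$ is chosen so that $Ey^2=\lambda$, and let $p=P(|t|\le a)$. Then $\kappa(y)=y$. The function $\psi=(u-ry)1\{y\ne0\}$ shows that $D(r)\ge p$ for all $r$. The quantile function $Q$ of $|t|$ is convex with $Q(0)=0$, so

$$\lambda=p\int_0^1Q(pv)^2\,dv\le p^3.$$

Hence $D(r)\ge\lambda^{1/3}$. If $\delta\lambda^{1/3}>1$, least squares on the observations with $y\ne0$ recovers $\beta$ exactly, with probability tending to one.

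THEOREM 4.3. *Let $\bar D(\lambda,r)$ be the supremum of $D(r)$ over the links with $t\sim N(0,1)$ and eigenvalue $\lambda\in(0,1)$. For $\lambda\le r^2$, it is bounded above and below by absolute constant multiples of $(\lambda/r^2)^{1/5}+\lambda^{1/3}$. If $\lambda/r^2\to0$ and $\lambda r^3\to0$, in particular if $r$ is fixed and $\lambda\to0$, then*

$$\bar D(\lambda,r)\sim(C_*\lambda/r^2)^{1/5}.$$

PROOF. The ratio of $\lambda^{1/3}$ to $(\lambda/r^2)^{1/5}$ is $(\lambda r^3)^{2/15}$, and $r\omega$ is a constant multiple of $(\lambda r^3)^{1/5}$. Combine Theorem 4.1 with (4.2) when $\lambda r^3\le1$, and with Example 4.2 otherwise. □

**5. Efficiency of the slicing regression.** Let $0<\lambda<1$. The linear function

$$\psi^{\rm lin}=c\,(u-r\kappa/\lambda),\qquad 1/c=1+r^2(1-\lambda)/\lambda,\tag{5.1}$$

satisfies (3.1) with $\delta=1/c$. The associated criterion is proportional to $(\theta-r\kappa/\lambda)^2$, up to a function of $y$.

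We first record the limit of the slicing regression. Its dependence on $n\lambda/d$ is familiar from Lin, Li, Huang and Liu (2021).

PROPOSITION 5.1. *Assume* (1.1) *and* (C.1). *Fix finitely many slices, and let $\kappa_H$ and $\lambda_H>0$ be the values of $\kappa$ and $\lambda$ for the sliced outcome. The slicing regression based on the sample covariance matrix, with slices weighted by their sample proportions, satisfies*

$$\cot^2(\hat\beta,\beta)\to(\delta-1)\lambda_H/(1-\lambda_H)\quad\text{in probability}.$$

PROOF. The estimate is proportional to the least squares slope for the standardized slice scores $f$ which maximize $R^2$ [cf. Chen and Li (1998)]. After the constant and $t$ are regressed out, the remaining regressors span a uniformly distributed subspace of dimension $d-1$ in a space of dimension $n-2$. The scores range over a space of fixed dimension. Hence, uniformly in $f$,

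$$R^2=\rho^2+(1-\rho^2)/\delta+o_P(1),$$

where $\rho$ is the sample correlation of $f$ with $t$. The maximizing scores therefore converge to $\kappa_H/\sqrt{\lambda_H}$, up to sign. By the singular value bounds stated in the Appendix, the slope is a uniformly Lipschitz function of the scores. Now apply Lemma 3.2 to (5.1) for the sliced outcome. □

Refining the slices makes $\lambda_H\to\lambda$, so the slicing regression needs the ratio $1/c$ in (5.1). The next theorem compares this with the optimum.

THEOREM 5.2. *Let $t\sim N(0,1)$, $0<\lambda<1$ and $r>0$.*

(a) *We have $1/D(r)\le1+r^2(1-\lambda)/\lambda$. Equality holds if and only if $t|y\sim N(\kappa(y),1-\lambda)$. In that case, $\kappa(y)$ is a sufficient transformation of $y$ and follows a normal linear model in $t$.*

(b) *Suppose that $y$ has a positive conditional density $p(y|t)$, twice continuously differentiable in $t$, with $\partial_t^2\log p\ge-K$ for some $K\geq0$. Then*

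$$\frac1{D(r)}\ge1+\frac{r^2}{(1+K)^2\lambda(1-\lambda)}.$$

Under (b), no convex regression satisfying (C.2) saves more than a factor $(1+K)^2$ in sample size over the slicing regression with fine slices. The large gains in Section 4 thus require a sharply curved or singular likelihood.

PROOF. We begin with (b). Write the density of $t$ given $y$ as $\exp(-V)$. The function $(1+K)t-V'(t)$ is nondecreasing. Chebyshev's association inequality and integration by parts give

$$(1+K)\operatorname{Cov}(f(t),t|y)\ge E(f'(t)|y)$$

for smooth, bounded, nondecreasing $f$. Take $f=E_z\psi(rt+z,y)$, for which $f'=rE_z(\psi z)$. With $e=t-\kappa$, we obtain

$$E\psi e\ge rE\psi z/(1+K),\tag{5.2}$$

first for bounded $\psi\in\mathcal K_r$ and then for all of $\mathcal K_r$.

By (2.2), $E\psi_r\kappa=-E\psi_re$. Bessel's inequality for the orthogonal variables $z,e,\kappa$ gives

$$D(r)\ge D(r)^2+\frac{(E\psi_re)^2}{\lambda(1-\lambda)}.$$

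Since $D(r)\ge c>0$ by (5.1), this proves (b), and also the inequality in (a).

If $t|y\sim N(\kappa,1-\lambda)$, then (5.2) holds with $1+K=1/(1-\lambda)$, and equality follows in (a).

Conversely, suppose that equality holds. Then $\psi_r=\psi^{\rm lin}$. This function stays in $\mathcal K_r$ when we add a small multiple, of either sign, of a bounded $f(u,y)$ which is uniformly Lipschitz in $u$. By Lemma 2.1,

$$u-(r+\nu)E(t|u,y)=\psi^{\rm lin}.$$

So $E(t|u,y)$ is linear in $u$, with a slope which does not depend on $y$. The identity $rE(t|u,y)=u+\partial_u\log p(u|y)$ shows that $u$ is conditionally normal with constant variance. By characteristic functions, so is $t$. Then $e$ is normal and independent of $y$. As $t=\kappa+e$ is normal, $(t,\kappa)$ is bivariate normal. □

## APPENDIX

**Technical proofs.** By an affine change of regressors, we take the design matrix to be $[\mathbf 1,\mathbf t,Z]$, where $Z$ is an $n\times(d-1)$ standard normal matrix independent of the $(t_i,y_i)$. Let $Z_0$ consist of its first $d-2$ columns. The vector of fitted values is

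$$\hat{\boldsymbol\theta}=\hat a\mathbf 1+\hat\rho\,\mathbf t+\hat\sigma\mathbf h,\qquad \mathbf h=Z\mathbf v,\quad|\mathbf v|=1,\quad\hat\sigma\ge0,$$

and $\cot(\hat\beta,\beta)=|\hat\rho|/\hat\sigma$. Here $|\cdot|$ is the Euclidean norm. On $R^n$ we also use $\langle\mathbf f,\mathbf h\rangle=\mathbf f'\mathbf h/n$ and its norm $\|\cdot\|$. Put $\eta=\delta^{-1/2}$.

Except in the proof of Theorem 3.1(b), we may assume that $y$ is uniform on $(0,1)$. Indeed, $y$ is a nondecreasing function of a uniform variable $U$ which is conditionally independent of $t$ given $y$. Condition (C.2) and slices carry over to $U$. Averaging $\psi$ over $U$ given $y$ shows that $D$ is unchanged.

We realize the $(t_i,y_i)$ as one infinite sequence and prove almost sure statements. By the standard bounds for normal matrices, almost surely $\|Z\|_{\rm op}\le3\sqrt n$ for large $n$, and the singular values of $n^{-1/2}[\mathbf 1,\mathbf t,Z]$ stay bounded away from zero and infinity.

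Call a sequence of vectors $\mathbf z\in R^n$ *normal* if $\|\mathbf z\|\to1$ and the empirical distribution of $(y_i,t_i,z_i)$ converges weakly to the distribution of $(y,t,z)$.

LEMMA A.1. *Almost surely, for all sequences of unit vectors $\mathbf v$ and of vectors $\mathbf s\in R^n$, there are normal sequences $\mathbf z^1,\mathbf z^2$ such that*

$$\|Z\mathbf v-\mathbf z^1\|\le\eta+o(1),\qquad \langle\mathbf s,\mathbf z^2\rangle\ge(\eta-o(1))\|\mathbf s\|-|Z_0'\mathbf s|/n.\tag{A.1}$$

The first inequality is essentially the Wasserstein bound of Montanari and Zhou (2022). The second is a form of Gordon's (1988) escape theorem.

PROOF. We use the following inequality of Gordon (1985). Let $\mathbf v_a$ and $\mathbf w_b$ be unit vectors and $c_{ab}$ real numbers, depending continuously on indices in compact sets. For a standard normal matrix $G$ and independent standard normal vectors $\boldsymbol\xi,\boldsymbol\zeta$,

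$$E\min_a\max_b(\mathbf w_b'G\mathbf v_a+c_{ab})\ge E\min_a\max_b(\mathbf w_b'\boldsymbol\xi+\mathbf v_a'\boldsymbol\zeta+c_{ab}).$$

Fix an integer $k$ and put $\epsilon=1/k$. Partition the range of $(y,t)$ into squares of side $\epsilon$ covering $(0,1)\times[-k,k]$, and one remaining cell. Condition on the $(t_i,y_i)$, and let $\pi$ range over the permutations of observations within cells. Let $\mathbf z^0$ consist of the first $n$ terms of an independent standard normal sequence.

For fixed $\mathbf f$ with $\|\mathbf f\|\le4$, we claim that

$$\min_{\pi,\mathbf v}\|Z\mathbf v-\pi\mathbf f\|\ge\min_\pi\|\mathbf z^0-\pi\mathbf f\|-\eta-\epsilon,\tag{A.2}$$

$$\min_\pi|Z_0'\pi\mathbf f|/n\ge\eta\|\mathbf f\|-\max_\pi\langle\pi\mathbf f,\mathbf z^0\rangle-\epsilon,\tag{A.3}$$

except with probability exponentially small in $n$, uniformly in $\mathbf f$. To see this, write each norm on the left as a maximum over unit vectors. Gordon's inequality gives both statements in expectation, with $o(1)$ in place of $\epsilon$. Each side is a $4n^{-1/2}$-Lipschitz function of normal variables, so Gaussian concentration proves the claim.

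Now consider all such $\mathbf f$ with coordinates in $\epsilon\mathbb Z$. Up to the permutations $\pi$, each is determined by how often each value occurs in each cell. There are $O(\sqrt n)$ possible values, and hence $\exp\{O(\sqrt n\log n)\}$ classes. By the Borel–Cantelli lemma, (A.2) and (A.3) hold for all of them once $n$ is large.

Rounding $Z\mathbf v$ and $\mathbf s/\|\mathbf s\|$ to this lattice gives (A.1) with $7\epsilon$ in place of $o(1)$, where $\mathbf z^1$ and $\mathbf z^2$ are permutations of $\mathbf z^0$ within cells. Let $k\to\infty$ slowly. The resulting sequences are normal, because the permutations move all but a vanishing fraction of the points $(y_i,t_i)$ by at most $2/k$. □

PROOF OF THEOREM 3.1(a) AND REMARK 4.1. Fix an outcome for which Lemma A.1 and the strong laws hold. Suppose that $\cot(\hat\beta,\beta)\ge r$ for infinitely many $n$.

*Step 1: a score vector.* We construct $\mathbf s\ne\mathbf 0$ and $m_n\ge0$, with $m_n=0$ when there is no penalty, such that

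$$|Z_0'\mathbf s|/n\le m_n,\qquad\langle\mathbf s,\mathbf h\rangle\le-m_n,\qquad\operatorname{sign}(\hat\rho)\langle\mathbf s,\mathbf t\rangle\le-rm_n,\tag{A.4}$$

and such that the following holds.

(S) For all $\theta$ and $c$, there is a union $B$ of at most $H+1$ intervals such that no $i$ has $y_i\in B$, $\hat\theta_i>\theta$, $s_i<c$, and no $i$ has $y_i\notin B$, $\hat\theta_i<\theta$, $s_i>c$.

The optimality conditions supply subgradients $s_i$ of $L(\cdot,y_i)$ at $\hat\theta_i$ with

$$\mathbf t'\mathbf s=-2\gamma\hat\rho,\qquad Z'\mathbf s=-2\gamma\hat\sigma\mathbf v.$$

If $\mathbf s\ne\mathbf 0$, take $m_n=2\gamma\hat\sigma/n$ and $B=\{y:L'(\theta,y)>c\}$.

If $\mathbf s=\mathbf 0$, then $\gamma=0$, since $\hat\rho\ne0$. Also $\hat{\boldsymbol\theta}$ lies in the box $\prod_i\arg\min L(\cdot,y_i)$. By uniqueness, the column space $\mathcal V$ of the design meets the box at this point only. Taking polars of polyhedral cones gives $\mathcal N+\mathcal V^\perp=R^n$, where $\mathcal N$ is the normal cone of the box at $\hat{\boldsymbol\theta}$.

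We may therefore replace $\mathbf s$ by a vector in $\mathcal N$ which is orthogonal to all design columns but the last, and whose product with the last is $\pm1$. Choose the sign so that $\langle\mathbf s,\mathbf h\rangle\le0$. Then (A.4) holds with $m_n=0$. Property (S) holds with $B=\{L'(\theta,y)>0\}$ for $c\ge0$ and $B=\{L'(\theta,y)\ge0\}$ for $c<0$. The latter set is a decreasing intersection of unions of at most $H$ intervals, and so is itself such a union.

Changing the signs of $\hat{\boldsymbol\theta},\mathbf h,\mathbf s$ together replaces the sets $B$ by complements, which have at most $H+1$ intervals. Thus we may assume $\hat\rho>0$. After shifting and rescaling, we have (A.4) and (S) with

$$\|\mathbf s\|=\eta,\qquad\hat{\boldsymbol\theta}=\mathbf t+\sigma_n\mathbf h,\qquad0\le\sigma_n\le1/r.$$

The last part of (A.4) shows that $m_n$ is bounded.

*Step 2: passage to the limit.* Along a subsequence, $\sigma_n\to\sigma$, $m_n\to m$, the Gram matrix of $(\mathbf h,\mathbf s)$ converges, and the empirical distribution of $(y_i,t_i,h_i,s_i,z_i^1,z_i^2)$ converges weakly to that of some $(y,t,h,s,z^1,z^2)$. Each $z^j$ is standard normal and independent of $(t,y)$.

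The squared coordinates of $\mathbf t,\mathbf z^1,\mathbf z^2$ are uniformly integrable, so inner products with these vectors converge to the corresponding expectations. Therefore

$$Es^2\le\eta^2,\qquad Esz^2\ge\eta^2-m,\qquad Est\le-rm.\tag{A.5}$$

(The superscripts on $z$ are labels.)

We may also assume that the endpoints of the set $B$ in (S) converge for every rational pair $(\theta,c)$. By the portmanteau theorem, for almost every $y$, the conditional distribution of $(t+\sigma h,s)$ does not charge both the upper left and the lower right open quadrant at any rational point. Its support is therefore monotone. Thus $s$ and $t+\sigma h$ are comonotone given $y$.

*Step 3: a common normal variable.* We find a standard normal $z$, independent of $(t,y)$, such that $Esz\ge\eta^2-m$ and $s$ is comonotone with $t+\sigma z$ given $y$. If $\sigma=0$, take $z=z^2$.

If $\sigma>0$, then $h$ and $s$ are comonotone given $(t,y)$. We can thus represent both, given $(t,y)$, as nondecreasing functions of one standard normal $z$ which is independent of $(t,y)$. This coupling has $Ehz\ge Ehz^1$ and $Esz\ge Esz^2$. Put

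$$a_h^2=\lim\|\mathbf h\|^2-Eh^2,\qquad a_s^2=\eta^2-Es^2,\qquad a_h,a_s\ge0.$$

By Fatou's lemma, the limiting Gram matrix dominates the second moment matrix of $(h,s)$. Hence (A.4) gives $Esh\le-m+a_sa_h$. With (A.1) and (A.5), we obtain

$$Es^2+a_s^2=\eta^2,\qquad E(z-h)^2+a_h^2\le\eta^2,\qquad E[s(z-h)]+a_sa_h\ge\eta^2.$$

It follows that $E(z-h-s)^2+(a_h-a_s)^2\le0$, so $z=h+s$. Consequently $s$ is comonotone, given $y$, with $(t+\sigma h)+\sigma s=t+\sigma z$.

*Step 4: conclusion.* Lemma 2.2 now gives $\psi\in\mathcal K_r$ with

$$E\psi^2\le\eta^2,\qquad E\psi z\ge\eta^2-m,\qquad E\psi t\le-rm.$$

Without a penalty, $m=0$ and $D(r)\ge\eta^2=1/\delta$. This proves (a).

With a penalty, we get $M(\nu)\ge1/\delta$ for all $\nu\ge1/r$. Suppose that the right side of (1.3) is less than $1/\delta\le1/2$. Then $\omega<1$, because $4\phi_0/3>1/2$. The value of $\nu$ used after (4.1) is therefore at least $1/r$, and it has $M(\nu)<1/\delta$. This contradiction proves Remark 4.1. □

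PROOF OF LEMMA 3.2. The slopes of $L'$ lie between $c_0$ and $1/c_0$. Let $\mathcal L(\boldsymbol\theta)=n^{-1}\sum L(\theta_i,y_i)$ and $s_i=L'(\hat\theta_i,y_i)$. The vector $\mathbf s$ is orthogonal to the design columns. Since $\mathcal L(\hat{\boldsymbol\theta})\le\mathcal L(\mathbf 0)$, strong convexity bounds $\|\hat{\boldsymbol\theta}\|$, and hence also $\|\mathbf s\|$, $\hat a$, $\hat\rho$ and $\hat\sigma$.

Take $\mathbf z^1,\mathbf z^2$ from Lemma A.1, and put

$$\psi_i^j=\psi(rt_i+z_i^j,y_i),\qquad\boldsymbol\theta^j=r\mathbf t+\mathbf z^j-\boldsymbol\psi^j.$$

Then $L'(\theta_i^j,y_i)=\psi_i^j$. Along a normal sequence, averages of almost everywhere continuous functions of quadratic growth converge. So (3.1) holds asymptotically for the empirical moments, and $\mathcal L(\boldsymbol\theta^1)-\mathcal L(\boldsymbol\theta^2)\to0$.

Convexity and the second part of (A.1) give

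$$\mathcal L(\boldsymbol\theta^2)-\mathcal L(\hat{\boldsymbol\theta})\ge\langle\mathbf s,\mathbf z^2\rangle-\langle\mathbf s,\boldsymbol\psi^2\rangle\ge-o(1).$$

Strong convexity and (3.1) give

$$\mathcal L(\hat{\boldsymbol\theta})-\mathcal L(\boldsymbol\theta^1)\ge\hat\sigma\langle\boldsymbol\psi^1,\mathbf h\rangle+\tfrac12c_0\|\hat{\boldsymbol\theta}-\boldsymbol\theta^1\|^2-o(1).$$

By the first part of (A.1),

$$\langle\boldsymbol\psi^1,\mathbf h\rangle=\eta^2-\langle\boldsymbol\psi^1,\mathbf z^1-\mathbf h\rangle+o(1)\ge\tfrac12\|\mathbf z^1-\boldsymbol\psi^1-\mathbf h\|^2-o(1).$$

Together these show that $\|\hat{\boldsymbol\theta}-\boldsymbol\theta^1\|\to0$ and $\hat\sigma\|\mathbf z^1-\boldsymbol\psi^1-\mathbf h\|\to0$. Hence

$$\|\hat a\mathbf 1+(\hat\rho-r)\mathbf t+(\hat\sigma-1)(\mathbf z^1-\boldsymbol\psi^1)\|\to0.$$

The Gram matrix of the three vectors tends to $\operatorname{diag}(1,1,1-\eta^2)$. So $(\hat a,\hat\rho,\hat\sigma)\to(0,r,1)$. □

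PROOF OF THEOREM 3.1(b). Since $D(r)>0$, Theorem 4.1 gives $\lambda>0$.

Every member of $\mathcal K_r$ is a mean square limit of functions of the form

$$\text{constant}+\sum_ja_j1\{u>b_j(y)\},\qquad a_j>0,$$

with finitely many terms. Since $u$ has a continuous distribution given $y$, the $b_j$ can be taken to be step functions. Approximate $\psi_r$ in this way, and restore $E\psi t=0$ by subtracting a small multiple of a step function of $y$ which is correlated with $t$. We obtain finitely many slices for which the sliced outcome has $D_H(r)>1/\delta$ and $0<\lambda_H<1$.

For this outcome, let $\psi^*$ be the maximizer in (2.1), and let $\psi^{\rm lin}$ and $c\in(0,1)$ be as in (5.1). For $0<\epsilon<1$, put

$$f=(1-\epsilon)\psi^*+\epsilon\psi^{\rm lin},\qquad\psi=\frac{Efz}{Ef^2}\,f.$$

Then $\psi$ satisfies (3.1) with $\delta_0=Ef^2/(Efz)^2$ in place of $\delta$. As $\epsilon\to0$, we have $\delta_0\to1/D_H(r)<\delta$.

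It remains to check the slopes. By Lemma 2.1, those of $f$ lie in $[\epsilon c,1-\epsilon+\epsilon c]$. By (2.3), $E\psi^*\psi^{\rm lin}\ge c$. Since $D_H\le1$ and $c<1$,

$$\begin{aligned}Ef^2&\ge(1-\epsilon)^2D_H+2\epsilon(1-\epsilon)c+\epsilon^2c\\&>(1-\epsilon+\epsilon c)\{(1-\epsilon)D_H+\epsilon c\}=(1-\epsilon+\epsilon c)\,Efz.\end{aligned}$$

So the slopes of $\psi$ are bounded away from zero and one. In particular, $1/\delta_0=E\psi'<1$, and Lemma 3.2 applies. □
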